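\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Fall}{\mathcal{F}_T^{all}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bk}{\mathbf{k}}

\title[Universality of spaces of P-GENEOs]{Universality and undecidability for spaces of partially equivariant non-expansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

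\begin{abstract}
Partial group equivariant non-expansive operators (P-GENEOs) between compact convex spaces of measurements are known to form a compact convex set.
We ask which compact convex sets arise when the domains are finite and the spaces of measurements are polytopes.
We prove that every metrizable one does, and that it is enough to use one non-trivial transformation and to move one half-space in the output space.
Rational polytopes give exactly the sets described by computably enumerable families of linear inequalities.
In particular, the existence of a P-GENEO is undecidable, and P-GENEOs may exist without any of them being computable.
By contrast, spaces of GENEOs between rational polytopes are never empty and can be approximated by an algorithm.
\end{abstract}

\maketitle

\section{Introduction}

Group Equivariant Non-Expansive Operators (GENEOs) model agents that transform data while respecting a group of symmetries and without increasing distances \cite{BFGQ}.
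Often the admissible transformations do not form a group.
For example, a signal that leaves the first pixel of a window blank can be moved one step to the left, but the same step cannot always be repeated.
To describe such situations, Ferrari, Frosini, Quercioli and Tombari \cite{FFQT} replaced the single space of measurements by two spaces, one for the original measurements and one for their admissible variations.
The resulting operators are called P-GENEOs.

The main structural result of \cite{FFQT} is that the space of P-GENEOs is compact and convex whenever the spaces of measurements are, just as for GENEOs.
Its motivation is computational: such a space has finite $\eps$-nets and, if it is not empty, a continuous strictly convex loss has exactly one minimizer on it.
It is then natural to ask for a converse.
\emph{Which compact convex sets are spaces of P-GENEOs?}
We consider this question for data that can be written down, that is, for finite domains and for spaces of measurements defined by finitely many linear inequalities.
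One might expect such data to produce only very special convex sets.

In this article we give a complete answer, up to affine homeomorphism, and use it to separate partial equivariance from full equivariance.
\begin{enumerate}
\item The spaces of P-GENEOs between polytopes are exactly the metrizable compact convex sets.
All of them occur in one family, in which the transformations are the identity and a shift by one pixel, and everything is fixed except for one linear inequality on the outputs (Theorem~\ref{thm_main}).
\item For rational polytopes one obtains exactly the subsets of $[0,1]^\N$ defined by computably enumerable families of linear inequalities (Corollary~\ref{cor_class}).
\item No algorithm decides whether there is a P-GENEO between given rational polytopes.
There are rational polytopes that admit P-GENEOs, none of which is computable or is realized by a finite ReLU network.
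There are others for which the minimum of a quadratic loss is a non-computable number (Section~\ref{sec_undec}).
\item A space of GENEOs between polytopes is never empty, and it is a polytope as soon as it is finite-dimensional.
In the rational case an algorithm produces finite $\eps$-nets for it (Proposition~\ref{prop_geneo}).
\end{enumerate}

The proof rests on two observations.
First, partial equivariance can force an operator to reproduce its input in one of its output channels, so that constraints on the output become constraints relating input and output.
Second, non-expansiveness for the uniform norm can force another channel to ignore prescribed directions.
Together they allow us to impose linear functional inequalities with polynomial coefficients, and finitely many of these suffice to describe any metrizable compact convex set.

\section{Related work}

Compactness and convexity were proved for GENEOs in \cite{BFGQ} and for P-GENEOs in \cite{FFQT}.
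More is known for linear operators.
On finite domains with transitive actions, linear GENEOs are represented by permutant measures \cite{BBBFQ,CFQ}, and Conti, Frosini and Quercioli \cite{CFQ} show that they form a polytope, whose vertices they describe.
We are not aware of earlier work on which convex sets occur as spaces of P-GENEOs, or on deciding whether these spaces are empty.

Our construction passes through non-expansive selections of set-valued maps.
The finiteness principle of Fefferman and Shvartsman \cite{FS} determines the best Lipschitz constant of a selection up to a factor depending on the dimension.
Parusi\'nski and Rainer \cite{PR} construct definable Lipschitz selections of maps with affine values, again losing a constant factor, and of maps whose values are cubes, with no loss.
We work with the exact constant, and find that polytopes behave differently from cubes (Remark~\ref{rem_selection}).
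The undecidability of the extension problem for continuous maps \cite{CKMVW} has another source, since it comes from homotopy theory, whereas all our spaces are convex.

Universality theorems are known in other areas.
Shultz \cite{Sh} realized compact convex sets as state spaces of orthomodular lattices, and Mn\"ev \cite{Mn} proved the universality of realization spaces of point configurations.
Hochman and Meyerovitch \cite{HM} characterized the entropies of multidimensional shifts of finite type in terms of computability.
Recently, effectively closed convex subsets of a cube have been realized as projections of faces of sections of entropy cones \cite{Ent}.
In our result no projection is needed: the whole space of operators is the prescribed set.

We borrow several classical devices.
Reducing a system to relations of a single shape by means of auxiliary variables is standard in universality proofs.
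We obtain products from the functional equations of Cauchy and Pexider \cite{Ac}.
Computably enumerable sets enter through the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Jo,Ma}.
The passage from integer to real variables, by a penalty with a dominating polynomial weight, goes back to Richardson \cite{Ri}; Hatami and Norine \cite{HN} use a similar penalty for inequalities between graph densities.

\section{Mathematical setting}

\subsection{Polyhedral data sets and their operators}

We write $\N=\{0,1,2,\dots\}$.
All domains are finite, and $\R^X$ and $\R^m$ carry the uniform norm $\|\cdot\|_\infty$ unless another norm is indicated.
A map is \emph{non-expansive} if it is $1$-Lipschitz.
Composition with a permutation is denoted by juxtaposition.
A \emph{polytope} is the convex hull of a non-empty finite set, and it is \emph{rational} if its vertices have rational coordinates.
We first recall the objects introduced in \cite{FFQT}.

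\begin{defn}
A \textbf{perception triple} $(\Phi,\Phi',S)$ with domain $X$ consists of two sets $\Phi,\Phi'\subseteq\R^X$ and a set $S$ of permutations of $X$ such that $\p s\in\Phi'$ for all $\p\in\Phi$ and $s\in S$.
We call it \textbf{polyhedral} if $\Phi$ and $\Phi'$ are polytopes, and \textbf{rational} if they are rational polytopes.
\end{defn}

\begin{defn}
Let $(\Phi,\Phi',S)$ and $(\Psi,\Psi',Q)$ be perception triples.
Fix a map $T\colon S\to Q$ such that $T(st)=T(s)T(t)$ whenever $s,t,st\in S$, and $T(s^{-1})=T(s)^{-1}$ whenever $s,s^{-1}\in S$.
A \textbf{P-GENEO} with respect to $T$ is a pair of non-expansive maps $F\colon\Phi\to\Psi$ and $F'\colon\Phi'\to\Psi'$ such that
\[
F'(\p s)=F(\p)T(s)\qquad\text{for all }\p\in\Phi,\ s\in S.
\]
The space of these pairs, with the uniform distance, is denoted by $\Fall$.
\end{defn}

If $\id\in S$, then $T(\id)=\id$ and $F=F'|_\Phi$.
If $\Phi=\Phi'$, $\Psi=\Psi'$, and $S$ and $Q$ are groups, then $F=F'$ is a \textbf{GENEO}.
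By \cite[Section 4.2]{FFQT}, the metric space $\Fall$ is compact and convex when $\Phi,\Phi',\Psi,\Psi'$ are compact and convex.
This applies to all polyhedral triples.

\subsection{Compact convex sets}

By a \emph{compact convex set} we mean a possibly empty compact convex subset of a Hausdorff locally convex real vector space.
An \emph{integer inequality} on $\xi\in[0,1]^\N$ is a non-strict affine inequality with integer coefficients, involving finitely many coordinates.
We abbreviate ``computably enumerable'' to ``c.e.'', and refer to \cite{So} for basic computability theory.

\begin{defn}
A set $K\subseteq[0,1]^\N$ is \textbf{effective} if it is the solution set of a c.e.\ family of integer inequalities.
\end{defn}

The next lemma is standard.

\begin{lem}\label{lem_cube}
Every metrizable compact convex set is affinely homeomorphic to a closed convex subset of $[0,1]^\N$.
Every such subset is the solution set of a family of integer inequalities.
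\end{lem}
\begin{proof}
If $K$ is compact and metrizable, the complement of the diagonal in $K\times K$ is Lindel\"of.
Hence a sequence of continuous linear functionals separates the points of $K$, and after affine rescaling it embeds $K$ in $[0,1]^\N$.
Now let $K\subseteq[0,1]^\N$ be closed and convex, and let $\xi\notin K$.
Some projection to finitely many coordinates sends $\xi$ outside the image of $K$.
This image is compact and convex, so a rational hyperplane separates the two strictly.
\end{proof}

\begin{prop}\label{prop_necessary}
For rational triples, $\Fall$ is affinely homeomorphic to an effective set.
A program enumerating its inequalities can be computed from the triples and $T$.
\end{prop}
\begin{proof}
Take as variables the coordinates of $F(\p)$ and $F'(\p')$, for all rational points $\p\in\Phi$ and $\p'\in\Phi'$.
At these points, membership in $\Psi$ and $\Psi'$, non-expansiveness and equivariance form a computable list of rational affine inequalities.
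Rational points are dense in a rational polytope, so every solution extends to a unique P-GENEO.
Evaluation is therefore a continuous affine bijection from the compact space $\Fall$ to the set of solutions.
It remains to rescale the variables into $[0,1]$, using a rational bound for $\Psi$ and $\Psi'$, and to add coordinates equal to zero if there are only finitely many variables.
\end{proof}

It will be convenient to have all inequalities of the same shape.
Set
\[
\Xi:=\{\eta\in[0,1]^\N:\eta_0=0,\ \eta_1=1\},
\]
and, for $R\subseteq\N^4$,
\[
\Xi_R:=\{\eta\in\Xi:\ \eta_i+\eta_j\le\eta_k+\eta_l\ \text{ for all }(i,j,k,l)\in R\}.
\]

\begin{lem}\label{lem_normal}
There is a computable map $\iota\colon\N\to\N$ with the following property.
For every family of integer inequalities, with solution set $K\subseteq[0,1]^\N$, there is $R\subseteq\N^4$ such that $\eta\mapsto(\eta_{\iota(\nu)})_{\nu\in\N}$ is an affine homeomorphism from $\Xi_R$ onto $K$.
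A program enumerating the family can be converted effectively into one enumerating $R$.
\end{lem}
\begin{proof}
Consider the formal terms built from the symbols $0,1,\xi_0,\xi_1,\dots$ by one binary operation, to be interpreted as the midpoint.
Number them computably and bijectively by $\N$, giving the symbols $0$ and $1$ the numbers $0$ and $1$.
Let $\iota(\nu)$ be the number of $\xi_\nu$.
Whenever term $k$ is the formal midpoint of terms $i$ and $j$, put $(i,j,k,k)$ and $(k,k,i,j)$ in $R$.
These relations say exactly that $\eta$ lists the values of all terms at the point $(\eta_{\iota(\nu)})_\nu$, which can be any point of $[0,1]^\N$.

By moving summands across, repeating symbols and padding with $0$, we can write any integer inequality as a comparison of two sums of $2^N$ symbols each, for some $N$.
After division by $2^N$, it says that the value of a term $i$ is at most the value of a term $k$.
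Put $(i,i,k,k)$ in $R$ for each inequality of the family.
The map in the statement is then a continuous affine bijection between compact sets, and the construction is effective.
\end{proof}

\subsection{The shift triple}\label{sec_shift}

All our examples have the same kind of input.
Let $d\ge4$, $n:=2^d$ and $X:=\Z/n\Z$, and let $s(x):=x+1$.
Set
\[
\Delta:=\Big\{\p\in\R^X:\p\ge0,\ \sum_{x\in X}\p(x)=1\Big\},\qquad
\Phi:=\{\p\in\Delta:\p(0)=0\},\qquad S:=\{\id,s\}.
\]
We call $(\Phi,\Delta,S)$ the \textbf{shift triple}.
Its original measurements are the signals of unit mass with a blank first pixel, and they may be moved one step to the left.
The vertices of $\Delta$ are denoted by $\delta_x$, so that $\delta_xs=\delta_{x-1}$.

\begin{lem}\label{lem_rigid}
Let $\Gamma\colon\Delta\to\Delta$ be non-expansive.
If $\Gamma(\Phi)\subseteq\Phi$ and $\Gamma(\p s)=\Gamma(\p)s$ for all $\p\in\Phi$, then $\Gamma$ is the identity.
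\end{lem}
\begin{proof}
The vertices $\delta_{n-1},\dots,\delta_1$ lie in $\Phi$.
By induction, $\Gamma(\delta_{n-1-k})=\Gamma(\delta_{n-1})s^k$ for $0\le k\le n-1$.
For $k\le n-2$ this measurement lies in $\Phi$, which means that $\Gamma(\delta_{n-1})(k)=0$.
Hence $\Gamma(\delta_{n-1})=\delta_{n-1}$, and so $\Gamma$ fixes every vertex.
For $\p\in\Delta$ and $x\in X$ it follows that
\[
1-\Gamma(\p)(x)\le\|\Gamma(\delta_x)-\Gamma(\p)\|_\infty\le\|\delta_x-\p\|_\infty=1-\p(x).
\]
Thus $\Gamma(\p)\ge\p$, and equality holds because both sides have sum $1$.
\end{proof}

\begin{ex}
There is no P-GENEO from $(\Phi,\Delta,S)$ to $(2\Phi,2\Delta,S)$ with respect to $T=\id_S$.
Indeed, Lemma~\ref{lem_rigid} applied to $F'/2$ would give $F'(\p)=2\p$, and this map doubles distances.
\end{ex}

Our outputs are signals with several channels on the same pixels.
For $m\ge1$, let
\[
Y:=X\times\{0,\dots,m\},\qquad \hat s(x,c):=(x+1,c),\qquad Q:=\{\id,\hat s\},
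\]
and set $T(\id):=\id$ and $T(s):=\hat s$.
The map $T$ is admissible, being the restriction of a group homomorphism.
We write $\psi\in\R^Y$ as $(\p;w_0,\dots,w_{n-1})$, where $\p=\psi(\cdot,0)\in\R^X$ and $w_x=(\psi(x,1),\dots,\psi(x,m))\in\R^m$.
In this notation,
\[
(\p;w_0,\dots,w_{n-1})\,\hat s=(\p s;w_1,\dots,w_{n-1},w_0).
\]

\section{Methods to prescribe a space of P-GENEOs}

In this section we choose the output polytopes so that P-GENEOs correspond to the solutions of a given system of functional inequalities.
We proceed in three steps, each of which allows a richer kind of condition.

\subsection{Sections of a polytope}

\begin{defn}
A \textbf{section} of a polytope $P\subseteq\Delta\times\R^m$ is a non-expansive map $w\colon\Delta\to\R^m$ such that $(\p,w(\p))\in P$ for all $\p\in\Delta$.
\end{defn}

Given $P$ and a linear function $A\colon\R^m\to\R$, define
\begin{align*}
\Psi'_P&:=\{(\p;w_0,\dots,w_{n-1})\in\R^Y:\ (\p s^x,w_x)\in P\text{ for all }x\in X\},\\
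\Psi_{P,A}&:=\{(\p;w_0,\dots,w_{n-1})\in\Psi'_P:\ \p\in\Phi,\ A(w_0)\ge0\}.
\end{align*}
The set $\Psi'_P$ is invariant under $\hat s$, so $(\Psi_{P,A},\Psi'_P,Q)$ is a perception triple.
To a section $w$ we associate the map $F_w\colon\Delta\to\Psi'_P$ given by
\[
F_w(\p):=\big(\p;\,w(\p),w(\p s),\dots,w(\p s^{n-1})\big).
\]

\begin{prop}\label{prop_sections}
Assume that any two sections of $P$ that agree on a facet of $\Delta$ are equal.
Then the P-GENEOs from $(\Phi,\Delta,S)$ to $(\Psi_{P,A},\Psi'_P,Q)$ are exactly the pairs $(F_w|_\Phi,F_w)$, where $w$ is a section of $P$ such that $A(w(\p))\ge0$ for all $\p\in\Phi$.
\end{prop}
\begin{proof}
For such a section, $F_w$ is non-expansive, sends $\Phi$ into $\Psi_{P,A}$, and satisfies $F_w(\p s)=F_w(\p)\hat s$.
Hence it defines a P-GENEO.

Conversely, let $(F,F')$ be a P-GENEO, so that $F=F'|_\Phi$.
Write $F'=(\Gamma;f_0,\dots,f_{n-1})$.
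The map $\Gamma$ satisfies the hypotheses of Lemma~\ref{lem_rigid}, so it is the identity.
Therefore $w^{(x)}(\p):=f_x(\p s^{-x})$ defines a section of $P$ for each $x\in X$.
Equivariance gives $f_x(\p s)=f_{x+1}(\p)$ for $\p\in\Phi$.
In other words, $w^{(x)}$ and $w^{(x+1)}$ agree on the facet $\Phi s^{x+1}$.
Thus all the $w^{(x)}$ are equal to one section $w$, and $F'=F_w$.
The condition on $A$ follows from $F(\Phi)\subseteq\Psi_{P,A}$.
\end{proof}

\subsection{Elementary systems}

A function on a convex set is \emph{constant along} a vector $b$ if it takes the same value at any two points whose difference is a multiple of $b$.
We now express this property by non-expansiveness.
For $\sigma\in\{-1,1\}^X$ and $\gamma\in\R^X$, set
\[
\ell_\sigma(\gamma):=\frac1n\sum_{x\in X}\sigma(x)\gamma(x),\qquad\|\gamma\|_1:=\sum_{x\in X}|\gamma(x)|.
\]

\begin{lem}\label{lem_ridge}
Let $f\colon\Delta\to\R$ and $\sigma\in\{-1,1\}^X$.
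\begin{enumerate}
\item If $\ell_\sigma+f$ and $\ell_\sigma-f$ are non-expansive, then $f$ is constant along $\sigma$.
\item If $|f(\p)-f(\p')|\le\frac1n\|\p-\p'-c\sigma\|_1$ for all $\p,\p'\in\Delta$ and $c\in\R$, then $\ell_\sigma+f$, $\ell_\sigma-f$ and $f$ are non-expansive.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\gamma=\p-\p'$.
The two functions $\ell_\sigma\pm f$ are non-expansive if and only if
\begin{equation}\label{eq_ridge}
|f(\p)-f(\p')|\le\|\gamma\|_\infty-|\ell_\sigma(\gamma)|\qquad\text{for all }\p,\p'\in\Delta.
\end{equation}
The right-hand side vanishes when $\gamma$ is a multiple of $\sigma$, which proves (1).
For (2), exchange $\p$ and $\p'$ if necessary so that $\ell_\sigma(\gamma)\ge0$, and take $c=\|\gamma\|_\infty$.
Then
\[
\frac1n\|\gamma-c\sigma\|_1=\frac1n\sum_{x\in X}\big(c-\sigma(x)\gamma(x)\big)=\|\gamma\|_\infty-\ell_\sigma(\gamma).
\]
This gives \eqref{eq_ridge}, which also implies that $f$ is non-expansive.
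\end{proof}

From now on we also identify $X$ with $\{0,1\}^d$ through binary expansions.
Let $C:=[0,1]^d$, and let $e_1,\dots,e_d$ be the standard basis of $\R^d$.
We use the linear map $\beta\colon\R^X\to\R^d$ and the continuous map $\pi\colon C\to\Delta$ defined by
\[
\beta(\gamma):=\sum_{x\in X}\gamma(x)\,x,\qquad
\pi(t)(x):=\prod_{i:\,x_i=1}t_i\prod_{i:\,x_i=0}(1-t_i).
\]
Thus $\beta(\p)\in C$ is the barycentre of $\p\in\Delta$, and $\pi(t)$ is the product distribution with barycentre $t$.
Note that $\|\beta(\gamma)\|_\infty\le\|\gamma\|_1$.

For $J\subseteq\{1,\dots,d\}$ let $\chi_J(x):=\prod_{i\in J}(-1)^{x_i}$, and write $\chi_i$ for $\chi_{\{i\}}$.
These functions form an orthogonal basis of $\R^X$.
Those with $|J|\le1$ span the same space as $1,x_1,\dots,x_d$, and hence
\begin{equation}\label{eq_kernel}
\Big\{\gamma\in\R^X:\sum_{x\in X}\gamma(x)=0,\ \beta(\gamma)=0\Big\}=\operatorname{span}\{\chi_J:|J|\ge2\}.
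\end{equation}
We call the vectors $e_i$ and $e_i+e_j$, with $i\ne j$, \emph{elementary directions}.
We attach to them the vectors
\[
\sigma_{e_i}:=\chi_i,\qquad
\sigma_{e_i+e_j}:=\tfrac12(\chi_i+\chi_j)+\tfrac12\chi_l(\chi_i-\chi_j),
\]
where $l$ is any index other than $i$ and $j$.
The second one equals $\chi_i$ where $\chi_l=1$, and $\chi_j$ elsewhere.
Since $\beta(\chi_i)=-\frac n2e_i$, each $\sigma_b$ belongs to $\{-1,1\}^X$, has sum zero, and is sent by $\beta$ to a non-zero multiple of $b$.

\begin{defn}
An \textbf{elementary system} is a finite list of conditions on a continuous map $h=(h_1,\dots,h_k)\colon C\to[-1,1]^k$, each of one of two kinds:
\begin{itemize}
\item $B(t,h(t))\ge0$ for all $t\in C$, where $B$ is an affine function with rational coefficients;
\item a given component $h_j$ is constant along a given elementary direction.
\end{itemize}
\end{defn}

\begin{prop}\label{prop_elementary}
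Consider an elementary system that has a solution, and whose solutions are all $L$-Lipschitz for a positive integer $L$.
Set $\kappa:=1/(nL)$.
Then there are $m\ge k$, a rational polytope $P\subseteq\Delta\times\R^m$ and a bijection $h\mapsto w_h$ from the solutions to the sections of $P$, such that the first $k$ components of $w_h(\p)$ are $\kappa\,h(\beta(\p))$.
\end{prop}
\begin{proof}
For $j\le k$, let $\Sigma_j$ consist of all $\chi_J$ with $|J|\ge2$, together with $\sigma_b$ for every direction $b$ along which $h_j$ is required to be constant.
We give $\R^m$ the coordinates $f=(f_1,\dots,f_k)$, followed by $f^+_{j,\sigma}$ and $f^-_{j,\sigma}$ for $j\le k$ and $\sigma\in\Sigma_j$.
Define $P$ by
\[
\p\in\Delta,\qquad|f_j|\le\kappa,\qquad f^\pm_{j,\sigma}=\ell_\sigma(\p)\pm f_j,\qquad B(\beta(\p),f/\kappa)\ge0,
\]
where $B$ runs over the affine functions in the system.
For a solution $h$, let $w_h$ have the components $f_j=\kappa\,h_j\circ\beta$ and $f_{j,\sigma}^\pm=\ell_\sigma\pm f_j$.
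Its graph lies in $P$, and $h\mapsto w_h$ is injective because $\beta(\Delta)=C$.

We check that $w_h$ is non-expansive.
If $h_j$ is constant along $b$, then
\begin{equation}\label{eq_quotient}
|h_j(t)-h_j(t')|\le L\|t-t'-cb\|_\infty\qquad\text{for all }t,t'\in C,\ c\in\R.
\end{equation}
Indeed, for interior points and large $N$, we can go from $t'$ to $t$ inside $C$ by repeating $N$ times the two steps $(t-t'-cb)/N$ and $cb/N$, and the second step does not change $h_j$.
The general case follows by continuity.
For $\sigma\in\Sigma_j$, the vector $\beta(\sigma)$ is zero or a multiple of such a direction $b$.
Therefore
\[
|f_j(\p)-f_j(\p')|\le\kappa L\|\beta(\p-\p'-c\sigma)\|_\infty\le\frac1n\|\p-\p'-c\sigma\|_1
\]
for all $c\in\R$, and Lemma~\ref{lem_ridge}(2) applies.

Conversely, let $w$ be a section, with first components $f_1,\dots,f_k$.
By Lemma~\ref{lem_ridge}(1), $f_j$ is constant along every $\sigma\in\Sigma_j$.
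Let $\p,\p'\in\Delta$ be strictly positive, with the same barycentre.
By \eqref{eq_kernel}, $\p'-\p=\sum_{|J|\ge2}c_J\chi_J$.
For large $N$, repeating $N$ times the sequence of steps $c_J\chi_J/N$ leads from $\p$ to $\p'$ inside $\Delta$.
Hence $f_j(\p)=f_j(\p')$.
Mixing both points with the uniform distribution and passing to the limit removes the assumption of positivity.
Thus $f_j=\kappa\,h_j\circ\beta$, where $h_j:=\kappa^{-1}f_j\circ\pi$ is continuous.

The map $h$ takes values in $[-1,1]^k$ and satisfies the conditions of the first kind, by the definition of $P$.
Suppose that $h_j$ is required to be constant along $b$.
If $t$ is interior to $C$ and $|c|$ is small, then $\pi(t)+c\sigma_b\in\Delta$, and so $h_j(t+c\beta(\sigma_b))=h_j(t)$.
Hence $h_j$ is constant along $b$ in the interior of $C$, and by continuity in $C$.
So $h$ is a solution, and $w=w_h$.
\end{proof}

\subsection{Products}

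The conditions of an elementary system are affine, but they can be used to multiply by a variable.
Let $r:=d-2$, and write $u:=t_{r+1}$ and $v:=t_{r+2}$.
Let $\mathcal G$ be the set of non-expansive functions from $[0,1]$ to $[-1,1]$.

\begin{prop}\label{prop_products}
For every $D\in\N$ there is an elementary system whose solutions are $2(D+1)$-Lipschitz and are in bijection with the pairs $(g,\tilde g)\in\mathcal G\times\mathcal G$.
The solution associated with $(g,\tilde g)$ has among its components, in fixed positions, the functions
\[
t^\alpha,\qquad t^\alpha g(t_l),\qquad t^\alpha\tilde g(t_l),
\]
for all $l\le r$ and all monomials $t^\alpha$ in $t_1,\dots,t_r$ of degree at most $D$.
\end{prop}
\begin{proof}
We introduce the unknowns in three stages.
\begin{enumerate}
\item For $1\le i<j\le r+1$, take an unknown $\rho_{ij}$, constant along $e_i+e_j$, with
\[
|\rho_{ij}-t_i|\le t_j,\qquad|\rho_{ij}-t_j|\le t_i.
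\]
The function $|t_i-t_j|$ satisfies these conditions.
It is the only one that does, as one sees by moving along $-(e_i+e_j)$ until $t_i$ or $t_j$ vanishes.

\item For $l\le r$, take an unknown $g_l$, constant along $e_i$ for all $i\ne l$, and require $|g_i-g_j|\le\rho_{ij}$ for $i<j\le r$.
Since $r\ge2$, these conditions say exactly that $g_l(t)=g(t_l)$ for a single $g\in\mathcal G$.
Do the same for $\tilde g$, and add an unknown required to equal $1$.

\item Suppose that an unknown $f$, already introduced, is independent of $u$ and $v$ in every solution, and let $i\le r$.
Take four new unknowns: $G_1$, constant along $e_{r+2}$; $G_2$, constant along $e_{r+1}$; $G_3$, constant along $e_{r+1}+e_{r+2}$; and $H$, constant along both $e_{r+1}$ and $e_{r+2}$.
Require
\begin{gather*}
G_3=G_1-G_2,\qquad|G_1|\le u,\qquad|G_2|\le v,\\
|G_1-f|\le1-u,\qquad|G_1-H|\le\rho_{i,r+1}.
\end{gather*}
As $|f|\le1$, these conditions are satisfied by
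\[
(G_1,G_2,G_3,H)=(uf,\ vf,\ (u-v)f,\ t_if).
\]
To see that there is no other choice, fix $t_1,\dots,t_r$, and regard $G_1$ as a function of $u$ and $G_2$ as a function of $v$.
We have $G_1(0)=G_2(0)=0$ and $G_1(1)=f$.
The conditions on $G_3$ give
\[
G_1(u)-G_2(v)=G_1(u-v)\qquad\text{for }0\le v\le u\le1.
\]
Taking $u=v$ shows that $G_2=G_1$.
So $G_1$ is additive and continuous on $[0,1]$, whence $G_1(u)=uf$.
Taking $u=t_i$ in the last inequality gives $H=t_if$.
\end{enumerate}
Finitely many applications of the third stage produce all the functions in the statement, and each application extends every solution in exactly one way.
Every component is a product of at most $D+1$ functions that are $2$-Lipschitz and bounded by $1$ in absolute value.
This gives the Lipschitz bound.
\end{proof}

\section{Universality of the space of P-GENEOs}

We now write one finite system of functional inequalities, with a real parameter, whose solution sets include all the sets $\Xi_R$.
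We then turn it into a family of spaces of P-GENEOs and discuss the consequences for computation.

\subsection{Coding a set of relations by a number}

We use the following form of the Davis--Putnam--Robinson--Matiyasevich theorem.

\begin{thm}[Matiyasevich; see \cite{Jo}]\label{thm_dprm}
For every c.e.\ set $\mathcal U\subseteq\N^k$ there is a polynomial $U$ with integer coefficients, in $k+9$ variables, such that $\mathcal U$ is the projection to the first $k$ coordinates of the set of zeros of $U$ in $\N^{k+9}$.
\end{thm}

The case of several parameters follows from the case of one by substituting an injective polynomial.
The number nine matters below only for the number of pixels.

Let $(W_q)_{q\in\N}$ be a standard numbering of the c.e.\ subsets of $\N^4$, and fix a computable bijection $\bi\mapsto\#\bi$ from $\N^4$ to the positive integers.

\begin{defn}
A \textbf{code} is a real number $\lambda=q+\sum_{j\ge1}\lambda_j10^{-j}$, with $q\in\N$ and $\lambda_j\in\{1,5\}$ for all $j$.
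It determines the set
\[
R(\lambda):=\{\bi\in W_q:\lambda_{\#\bi}=1\}.
\]
\end{defn}

\begin{rem}\label{rem_codes}
Choosing $q$ with $W_q=\N^4$, we see that every subset of $\N^4$ has a code.
The c.e.\ set $W_q$ has the rational code $q+\frac19$.
\end{rem}

The set
\[
\mathcal U:=\{(\bi,M,c)\in\N^6:\ M=10^{\#\bi},\ \ c\equiv1\ (\mathrm{mod}\ 10),\ \ \bi\in W_{\lfloor c/M\rfloor}\}
\]
is c.e.
Let $U$ be a polynomial in $\bar y=(y_1,\dots,y_{15})$ given for it by Theorem~\ref{thm_dprm}, and set
\[
V_\lambda(\bar y,\theta):=U(\bar y)^2+(\lambda y_5-y_6-\theta)^2.
\]

\begin{lem}\label{lem_gap}
Let $\lambda$ be a code and $\bi\in\N^4$.
\begin{enumerate}
\item If $\bi\in R(\lambda)$, then $V_\lambda(\bk,\theta)=0$ for some $\bk\in\N^{15}$ beginning with $\bi$ and some $\theta\in(0,1]$.
\item If $V_\lambda(\bk,\theta)<1$ for some $\bk\in\N^{15}$ beginning with $\bi$ and some $\theta\in(0,1]$, then $\bi\in R(\lambda)$.
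\end{enumerate}
\end{lem}
\begin{proof}
Let $M:=10^{\#\bi}$, and write $M\lambda=c^*+\theta^*$ with $c^*\in\N$ and $\theta^*\in[\frac19,\frac59]$.
Then $c^*\equiv\lambda_{\#\bi}\pmod{10}$ and $\lfloor c^*/M\rfloor=q$.
Hence $\bi\in R(\lambda)$ if and only if $(\bi,M,c^*)\in\mathcal U$.
This proves (1), with $\theta=\theta^*$.

In (2), the integer $U(\bk)$ must vanish.
So $(\bi,k_5,k_6)\in\mathcal U$, and in particular $k_5=M$ and $k_6\equiv1\pmod{10}$.
Moreover $|c^*+\theta^*-k_6-\theta|<1$, so that $|c^*-k_6|<2$.
Since $c^*-k_6$ is congruent to $0$ or $4$ modulo $10$, we get $k_6=c^*$.
Thus $(\bi,M,c^*)\in\mathcal U$.
\end{proof}

\subsection{A system of inequalities on the half-line}

From now on $r=16$, so that $d=18$ and $n=2^{18}$.
Let $\mathcal Q$ be the ring generated over $\mathbb Q$ by the functions $y_l$ and $(1+y_l)^{-1}$ on $[0,\infty)^{16}$.
A \emph{linear expression} in two unknown continuous functions $a,z\colon[0,\infty)\to\R$ is an expression
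\[
p_0(y)+\sum_{l=1}^{16}\big(p_l(y)\,a(y_l)+\tilde p_l(y)\,z(y_l)\big),\qquad p_0,p_l,\tilde p_l\in\mathcal Q.
\]
All inequalities below are required to hold for every $y\in[0,\infty)^{16}$.
If $E$ is a linear expression and $p$ is a non-zero polynomial with rational coefficients, then $|E|\le|p|$ is equivalent, by continuity, to the two inequalities $p^2\pm pE\ge0$.
Hence each of the following conditions amounts to the non-negativity of finitely many linear expressions:
\begin{gather}
|z(y_1)|\le y_1,\qquad|2z(y_1)-1|\le|2y_1-1|,\qquad|z(y_1)-z(y_2)|\le|y_1-y_2-1|,\label{eq_z}\\
0\le a(y_1)\le1,\qquad a(y_1)\le y_1,\qquad|a(y_1)-1|\le|y_1-1|,\label{eq_a}\\
|pE|\le p^2+(1+p^2)\Pi.\label{eq_interp}
\end{gather}
In \eqref{eq_interp} we have set $\theta:=(1+y_{16})^{-1}$, which ranges over $(0,1]$, and
\begin{align*}
p&:=y_3-(1-\theta)y_1-\theta y_2,\\
E&:=a(y_3)-(1-\theta)a(y_1)-\theta a(y_2),\\
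\Pi&:=(y_2-y_1-1)^2+2z(y_1)+2z(y_2).
\end{align*}
Let $z_0$ be the distance from $\N$.
For $\eta\in\Xi$, let $a_\eta$ be the function that equals $\eta_k$ at each $k\in\N$ and is affine on each interval $[k,k+1]$.
These functions are non-expansive and take values in $[0,1]$.

\begin{lem}\label{lem_base}
The solutions of \eqref{eq_z}--\eqref{eq_interp} are exactly the pairs $(a_\eta,z_0)$ with $\eta\in\Xi$.
\end{lem}
\begin{proof}
Let $(a,z)$ be a solution.
The last inequality in \eqref{eq_z} shows that $z$ has period $1$ and then, after replacing $y_1$ by $y_1+1$, that $z$ is non-expansive.
Since $z(0)=z(1)=0$ and $z(\frac12)=\frac12$, we get $z=z_0$.
By \eqref{eq_a}, the sequence $\eta_k:=a(k)$ lies in $\Xi$.
In \eqref{eq_interp}, take $y_1=k\in\N$ and $y_2=k+1$.
Then $\Pi=0$, so $|E|\le|p|$ whenever $y_3\ne k+\theta$.
Letting $y_3$ tend to $k+\theta$ gives $a(k+\theta)=(1-\theta)\eta_k+\theta\eta_{k+1}$.
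Thus $a=a_\eta$.

Conversely, $(a_\eta,z_0)$ clearly satisfies \eqref{eq_z} and \eqref{eq_a}.
Since $|p|\le1+p^2$ and $\Pi\ge0$, for \eqref{eq_interp} it suffices to prove that $|E|\le|p|+\Pi$.
Let $k_1,k_2$ be integers nearest to $y_1,y_2$, and let $\zeta:=z_0(y_1)+z_0(y_2)\le1$.
If $k_2\ne k_1+1$, then
\[
\Pi\ge(1-\zeta)^2+2\zeta\ge1\ge|E|.
\]
If $k_2=k_1+1$, then $E$ vanishes when $(y_1,y_2,y_3)$ is replaced by $(k_1,k_2,k_1+\theta)$.
As $a_\eta$ is non-expansive and $|y_3-k_1-\theta|\le|p|+\zeta$, we obtain $|E|\le|p|+2\zeta\le|p|+\Pi$.
\end{proof}

One more inequality will impose all the relations in $R(\lambda)$ at once.
The partial derivatives of $V_\lambda$ with respect to $\bar y$ are polynomials in $\bar y,\theta,\lambda$, of degree at most two in $\lambda$.
By the mean value theorem, there is a positive integer $N_0$ such that $\Omega(\bar y):=N_0(1+y_1+\dots+y_{15})^{N_0}$ satisfies
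\begin{equation}\label{eq_weight}
|V_\lambda(\bar y,\theta)-V_\lambda(\bar y',\theta)|\le(1+\lambda^2)\,\Omega(\bar y)\,\|\bar y-\bar y'\|_1
\end{equation}
for all $\lambda\in\R$, $\theta\in[0,1]$ and $\bar y,\bar y'\in[0,\infty)^{15}$ with $\|\bar y-\bar y'\|_\infty\le1$.
Set $Z:=z(y_1)+\dots+z(y_{15})$, keep $\theta=(1+y_{16})^{-1}$, and consider
\begin{equation}\label{eq_master}
a(y_1)+a(y_2)-a(y_3)-a(y_4)\le2V_\lambda(\bar y,\theta)+\big(1+2(1+\lambda^2)\Omega(\bar y)\big)Z.
\end{equation}
This has the form $E_0+\lambda E_1+\lambda^2E_2\ge0$, for three linear expressions that do not depend on $\lambda$.

\begin{lem}\label{lem_master}
Let $\lambda$ be a code and $\eta\in\Xi$.
Then $(a_\eta,z_0)$ satisfies \eqref{eq_master} if and only if $\eta\in\Xi_{R(\lambda)}$.
\end{lem}
\begin{proof}
For $\bi\in R(\lambda)$, the right-hand side of \eqref{eq_master} vanishes at the point given by Lemma~\ref{lem_gap}(1).
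Hence \eqref{eq_master} implies the relation indexed by $\bi$.

Conversely, let $\eta\in\Xi_{R(\lambda)}$, fix $y$, and let $\bk\in\N^{15}$ be obtained by rounding each coordinate of $\bar y$ to a nearest integer.
Then $Z=\|\bar y-\bk\|_1$.
By \eqref{eq_weight}, the right-hand side of \eqref{eq_master} is at least $2V_\lambda(\bk,\theta)+Z$.
The left-hand side is at most $\eta_{k_1}+\eta_{k_2}-\eta_{k_3}-\eta_{k_4}+Z$.
So it is enough to show that
\[
\eta_{k_1}+\eta_{k_2}-\eta_{k_3}-\eta_{k_4}\le2V_\lambda(\bk,\theta).
\]
This is clear if $V_\lambda(\bk,\theta)\ge1$.
Otherwise $(k_1,k_2,k_3,k_4)\in R(\lambda)$ by Lemma~\ref{lem_gap}(2), and the left-hand side is at most $0$.
\end{proof}

\subsection{Universality}

We can now prove our main result.

\begin{thm}\label{thm_main}
Let $(\Phi,\Delta,S)$ be the shift triple on $2^{18}$ pixels.
For some $m$, with $Y$, $Q$ and $T$ as in Section~\ref{sec_shift}, there are rational polytopes $\Psi\subseteq\Psi'\subseteq\R^Y$ and rational linear functions $A_0,A_1,A_2$ on $\R^Y$ with the following properties.
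For every $\lambda\in\R$, the set
\[
\Psi_\lambda:=\{\psi\in\Psi:A_0(\psi)+\lambda A_1(\psi)+\lambda^2A_2(\psi)\ge0\}
\]
gives a polyhedral perception triple $(\Psi_\lambda,\Psi',Q)$.
Let $\mathcal F_\lambda$ be the space of all P-GENEOs from $(\Phi,\Delta,S)$ to this triple with respect to $T$.
\begin{enumerate}
\item For every closed convex set $K\subseteq[0,1]^\N$ there are $\lambda\in\R$ and an affine homeomorphism from $\mathcal F_\lambda$ onto $K$.
\item If $K$ is effective, then $\lambda$ can be chosen rational, and it can be computed from a program enumerating the inequalities of $K$.
\item In both cases the homeomorphism is
\[
(F,F')\mapsto\big(c_\nu\,F(\p_\nu)(o)\big)_{\nu\in\N},
\]
where $o\in Y$, $(\p_\nu)$ is a computable sequence of rational points of $\Phi$, and $(c_\nu)$ is a computable sequence of positive integers, all independent of $K$.
\end{enumerate}
\end{thm}
\begin{proof}
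We first move the system from the half-line to the unit interval.
For $g\in\mathcal G$, define a continuous function on $[0,\infty)$ by
\[
g^\sharp(y):=3(1+y)^2\,g\Big(\frac1{1+y}\Big).
\]
The map $g\mapsto g^\sharp$ is injective, and its image contains every non-expansive $a\colon[0,\infty)\to[0,1]$.
Indeed, set $g(t):=\frac13t^2a(\frac1t-1)$ for $t>0$, and $g(0):=0$.
This function is continuous and is locally Lipschitz on $(0,1]$, with $|g'(t)|\le\frac13(2t+1)\le1$ almost everywhere.
So $g\in\mathcal G$ and $g^\sharp=a$.

Substitute $a=g^\sharp$, $z=\tilde g^\sharp$ and $y_l=\frac1{t_l}-1$ in the linear expressions coming from \eqref{eq_z}--\eqref{eq_interp}, and in $E_0,E_1,E_2$.
Their coefficients become Laurent polynomials in $t_1,\dots,t_{16}$.
Multiply all these expressions by the same large power of $t_1\cdots t_{16}$.
Each becomes a rational linear combination of functions $t^\alpha$, $t^\alpha g(t_l)$ and $t^\alpha\tilde g(t_l)$, in which all the monomials are divisible by $t_1$ and have degree at most some $D$.
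We call it the \emph{cleared} expression.
By continuity, it is non-negative on $[0,1]^{16}$ if and only if the original expression is non-negative on $[0,\infty)^{16}$.

Take the elementary system of Proposition~\ref{prop_products} for this $D$.
The cleared expressions are linear in its unknowns, so we may add to it the cleared forms of \eqref{eq_z}--\eqref{eq_interp}.
By Lemma~\ref{lem_base}, the solutions of the enlarged system are in bijection with $\Xi$, through $g^\sharp=a_\eta$ and $\tilde g^\sharp=z_0$.
Proposition~\ref{prop_elementary} gives a number $\kappa$ and a rational polytope $P\subseteq\Delta\times\R^m$ whose sections are in bijection with $\Xi$.
We denote them by $w^\eta$.
It also follows that there are rational linear functions $A_0,A_1,A_2$ on $\R^m$ such that $A_i(w^\eta(\p))$ is the value of the cleared form of $E_i$ at the first $16$ coordinates of $\beta(\p)$.

For every $x\in X$ and every $(t_1,\dots,t_{16})\in[0,1]^{16}$, the measurement
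\begin{equation}\label{eq_facet}
\pi(t_1,\dots,t_{16},0,1-x_{18})
\end{equation}
vanishes at $x$.
Thus, on each facet of $\Delta$, the first $16$ coordinates of $\beta$ take all values in $[0,1]^{16}$.
In particular, the restriction of $w^\eta$ to any facet determines $g$, and hence $\eta$.
So $P$ satisfies the hypothesis of Proposition~\ref{prop_sections}.

Set $\Psi':=\Psi'_P$ and $\Psi:=\Psi_{P,0}$, and regard each $A_i$ as a function on $\R^Y$ by applying it to the block $w_0$.
Then $\Psi_\lambda=\Psi_{P,A}$, with $A=A_0+\lambda A_1+\lambda^2A_2$.
This set is not empty: the cleared expressions vanish when $t_1=0$, so it contains $F_w(\pi(0,\dots,0,1))$ for every section $w$.
Hence $(\Psi_\lambda,\Psi',Q)$ is a polyhedral perception triple.

Now let $\lambda$ be a code.
By Proposition~\ref{prop_sections}, the elements of $\mathcal F_\lambda$ correspond to the sequences $\eta\in\Xi$ such that $A\circ w^\eta\ge0$ on $\Phi$.
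By \eqref{eq_facet} with $x=0$, this condition is equivalent to \eqref{eq_master} for $(a_\eta,z_0)$.
By Lemma~\ref{lem_master}, it is equivalent to $\eta\in\Xi_{R(\lambda)}$.
We have obtained a bijection from $\mathcal F_\lambda$ onto $\Xi_{R(\lambda)}$.
If $j$ is the position of the unknown $g(t_1)$ and $o:=(0,j)\in Y$, this bijection is given by
\[
\eta_k=g^\sharp(k)=\frac{3(1+k)^2}{\kappa}\,F\Big(\pi\big(\tfrac1{1+k},0,\dots,0,1\big)\Big)(o).
\]
It is therefore affine and continuous, and it is a homeomorphism because $\mathcal F_\lambda$ is compact.

Finally, given $K$, choose $R$ by Lemmas~\ref{lem_cube} and~\ref{lem_normal}, and let $\lambda$ be a code of $R$.
If $K$ is effective, Lemma~\ref{lem_normal} lets us compute $q$ with $R=W_q$, and we take $\lambda=q+\frac19$ as in Remark~\ref{rem_codes}.
Composing the homeomorphism above with $\eta\mapsto(\eta_{\iota(\nu)})_\nu$ proves (1), (2) and (3).
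\end{proof}

\begin{cor}\label{cor_class}
Up to affine homeomorphism, the spaces of P-GENEOs between polyhedral triples are exactly the metrizable compact convex sets, and those between rational triples are exactly the effective sets.
\end{cor}
\begin{proof}
One direction is given by the result of \cite{FFQT} recalled above and by Proposition~\ref{prop_necessary}.
The other is given by Lemma~\ref{lem_cube} and Theorem~\ref{thm_main}.
\end{proof}

\begin{ex}\label{ex_disc}
The disc inscribed in the unit square, with all further coordinates equal to zero, is effective, because one can decide whether an integer inequality holds on it.
Hence, for some rational $\lambda$, the space of all P-GENEOs in $\mathcal F_\lambda$, linear or not, is an ellipse together with its interior.
For another value of $\lambda$, it is affinely homeomorphic to the set of Borel probability measures on $[0,1]$ with the weak topology.
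\end{ex}

\begin{rem}
Two transformations are needed in Theorem~\ref{thm_main}.
If $S$ consists of a single permutation $s$, the constant maps $F\equiv\psi$ and $F'\equiv\psi T(s)$ form a P-GENEO for every $\psi\in\Psi$, so the empty set does not occur.
We also note that the maps $F_w$ commute with all shifts on the whole of $\Delta$.
The feature of the partial setting that we exploit is that the original measurements, $\Phi$ and $\Psi_\lambda$, need not form invariant sets.
\end{rem}

\subsection{Undecidability and non-computability}\label{sec_undec}

\begin{cor}\label{cor_undec}
The existence of a P-GENEO between two given rational triples, with respect to a given $T$, is undecidable.
More precisely, this problem is $\Pi^0_1$-complete, even for the family $\mathcal F_\lambda$ with $\lambda\in\mathbb Q$.
\end{cor}
\begin{proof}
By Proposition~\ref{prop_necessary} and the compactness of $[0,1]^\N$, the space $\Fall$ is empty if and only if finitely many of the listed inequalities have no common solution in $[0,1]^\N$.
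Each finite list can be tested by linear programming, so emptiness is a c.e.\ property.
Conversely, given a Turing machine, consider the family that consists of the inequality $1\le0$ if the machine halts, and is empty otherwise.
By Theorem~\ref{thm_main}(2), we can compute $\lambda\in\mathbb Q$ such that $\mathcal F_\lambda$ is empty if and only if the machine halts.
\end{proof}

We call a P-GENEO between rational triples \emph{computable} if an algorithm approximates its values at rational measurements to any prescribed accuracy.
We call it \emph{semialgebraic} if the graphs of $F$ and $F'$ are semialgebraic, with arbitrary real coefficients.
The second class includes all operators realized by finite ReLU networks with real weights.
We use Tarski's theorem \cite{Ta}: the first-order theory of the ordered field $\R$ is decidable, and every non-empty subset of $\R^k$ definable in it without parameters contains a point with algebraic coordinates.

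\begin{cor}\label{cor_nocomp}
There is $\lambda\in\mathbb Q$ such that $\mathcal F_\lambda$ is not empty, but contains no computable and no semialgebraic P-GENEO.
\end{cor}
\begin{proof}
Let $I_0,I_1\subseteq\N$ be disjoint c.e.\ sets such that no computable set contains $I_1$ and is disjoint from $I_0$; see \cite{So}.
The set
\[
K:=\{\xi\in[0,1]^\N:\ \xi_\nu=0\text{ for }\nu\in I_0,\ \ \xi_\nu=1\text{ for }\nu\in I_1\}
\]
is effective and not empty.
Let $\lambda$ be given by Theorem~\ref{thm_main}(2).
By part (3) of that theorem, a computable element of $\mathcal F_\lambda$ would give a point $\xi\in K$ and a computable sequence of rationals $\xi'_\nu$ with $|\xi'_\nu-\xi_\nu|<\frac13$.
The computable set $\{\nu:\xi'_\nu>\frac12\}$ would separate $I_1$ from $I_0$, a contradiction.

Suppose that an element of $\mathcal F_\lambda$ is semialgebraic, and regard the real coefficients in its defining formulas as variables.
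The property that these formulas define an element of $\mathcal F_\lambda$ is first-order without parameters, since the triples are rational.
So it holds for some algebraic values of the coefficients.
The corresponding P-GENEO is computable by Tarski's decision procedure, which is impossible.
\end{proof}

\begin{rem}\label{rem_selection}
For the value of $\lambda$ in Corollary~\ref{cor_nocomp}, let $P_\lambda$ be the intersection of $P$ with the half-space $A_0+\lambda A_1+\lambda^2A_2\ge0$.
Its sections are the maps $w^\eta$ with $\eta\in\Xi_{R(\lambda)}$, and $F_w$ is semialgebraic whenever $w$ is.
Hence the set-valued map on $\Delta$ whose graph is the rational polytope $P_\lambda$ has non-expansive selections, but no semialgebraic non-expansive selection.
This cannot happen for semialgebraic maps whose values are cubes, by \cite[Lemma 3.1]{PR}.
\end{rem}

\begin{cor}\label{cor_loss}
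There is $\lambda\in\mathbb Q$ such that $\mathcal F_\lambda$ is a segment, the loss
\[
\mathcal L(F,F'):=\big(F(\p_0)(o)\big)^2
\]
is strictly convex on it, and the minimum of $\mathcal L$ is a non-computable real number.
\end{cor}
\begin{proof}
Let $I\subseteq\N$ be c.e.\ and not computable.
The number $\omega:=\sum_{j\in I}2^{-j-1}\in(0,1)$ is not computable, but it is the limit of a computable non-decreasing sequence of rationals.
Hence
\[
K:=\{\xi\in[0,1]^\N:\ \xi_0\ge\omega,\ \ \xi_\nu=0\text{ for }\nu\ge1\}
\]
is effective.
Under the homeomorphism of Theorem~\ref{thm_main}, the loss becomes $(\xi_0/c_0)^2$, and its minimum is $(\omega/c_0)^2$.
\end{proof}

In particular, for this single space there is no algorithm that, given $\eps$, lists programs for the elements of a finite $\eps$-net.
Such a list would allow us to approximate the minimum of $\mathcal L$.

\subsection{Comparison with GENEOs}

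We end by showing that these phenomena do not occur under full equivariance.
Here $\Phi$, $\Psi$, $S$, $Q$ and $T$ are again general.

\begin{prop}\label{prop_geneo}
Let $(\Phi,\Phi,S)$ and $(\Psi,\Psi,Q)$ be polyhedral triples in which $S$ and $Q$ are groups, and let $T\colon S\to Q$ be a homomorphism.
\begin{enumerate}
\item The space $\Fall$ is not empty, and it is either a polytope or infinite-dimensional.
\item There is an algorithm that, given such data with rational triples and a rational $\eps>0$, returns a finite $\eps$-net of $\Fall$ consisting of polynomial GENEOs with rational coefficients.
\end{enumerate}
\end{prop}
\begin{proof}
Each group permutes the vertices of its polytope and so fixes their mean.
After translating, we may assume that both means are $0$.
Then $0$ is interior to $\Phi$ in $\operatorname{span}\Phi$, and interior to $\Psi$ in $\operatorname{span}\Psi$.

(1) The zero map is a GENEO.
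If $\Phi=\{0\}$, then $\Fall$ is the polytope of $T(S)$-fixed points of $\Psi$, and if $\Fall=\{0\}$ there is nothing to prove.
Otherwise, take a GENEO $F\ne0$.
The maps $\p\mapsto\|\p\|_\infty^kF(\p)$, for $k\ge1$, are equivariant and Lipschitz, with values in $\operatorname{span}\Psi$.
So each has a positive multiple that is a GENEO.
They are linearly independent, because the norm takes infinitely many values on the non-empty open subset of $\Phi$ where $F\ne0$.

(2) We first show that polynomial GENEOs with rational coefficients are dense.
Given a GENEO $F$ and a small $\delta>0$, consider $\p\mapsto(1-\delta)F((1-\delta)\p)$.
This map is defined on a neighbourhood of $\Phi$ in $\operatorname{span}\Phi$, has Lipschitz constant less than $1$, and takes values in $(1-\delta)\Psi$, which lies in the relative interior of $\Psi$.
Convolution with a smooth probability density of small support preserves these properties.
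Approximating the result in the $C^1$ norm on $\Phi$, by polynomial maps with values in $\operatorname{span}\Psi$, we obtain a non-expansive polynomial map $G\colon\Phi\to\Psi$ with rational coefficients, as close to $F$ as we wish.
Its average
\[
\p\mapsto\frac1{|S|}\sum_{s\in S}G(\p s)\,T(s)^{-1}
\]
is a GENEO, and it is at least as close to $F$, because averaging fixes $F$.

By Tarski's theorem we can enumerate the polynomial GENEOs with rational coefficients as $G_1,G_2,\dots$, allowing repetitions.
Compute a finite $\frac\eps4$-net $\Lambda$ of $\Phi$ made of rational points.
Consider the variables in the proof of Proposition~\ref{prop_necessary}, confined to the bounded interval used there.
Let $K_N$ be the projection, to the values of $F$ on $\Lambda$, of the solution set of the first $N$ inequalities.
The $K_N$ form a computable decreasing sequence of rational polytopes.
By compactness, their intersection is $\{F|_\Lambda:F\in\Fall\}$.

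Search for $N$ such that every point of $K_N$ is at distance less than $\frac\eps2$ from one of $G_1|_\Lambda,\dots,G_N|_\Lambda$.
This condition is decidable by Tarski's theorem.
It holds for large $N$, by density and compactness.
For such an $N$, every GENEO is within $\frac\eps2+2\cdot\frac\eps4=\eps$ of one of $G_1,\dots,G_N$.
\end{proof}

In particular, the disc of Example~\ref{ex_disc} is never a space of GENEOs between polytopes.

\section{Conclusions}

We determined, up to affine homeomorphism, all spaces of P-GENEOs between polyhedral perception triples and between rational ones.
The compactness and convexity proved in \cite{FFQT} are, together with metrizability, the only restrictions in the polyhedral case.
This remains true with a fixed number of pixels and channels and with one non-trivial transformation.
For rational data, the finite approximations provided by compactness can always be computed for GENEOs, whereas for P-GENEOs it is impossible even to decide whether there is anything to approximate.

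Our construction uses many channels, specially designed output polytopes and the exact Lipschitz bound $1$.
We do not know the smallest number of pixels for which universality holds, and we have not studied what happens when the Lipschitz bound may be exceeded by a prescribed tolerance.
The results do show that an algorithm guaranteed to find or to optimize P-GENEOs must rely on hypotheses beyond compactness, convexity and a finite description of the data.

\end{document}
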